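# Cone-independent bounds on the nonconvexity of Chen–Mangasarian smoothing for symmetric cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the nonconvexity of a smoothed symmetric cone complementarity constraint by the least Lipschitz constant of a convex correction that makes the norm of its residual convex. The constant is taken on the unit spectral ball and divided by the square root of the rank. For the Löwner operator of any continuous function, we determine the supremum of this quantity over all symmetric cones, within a factor 2, by an inequality between divided differences at three real points. For a Chen–Mangasarian function whose density lies in $L\sqrt{\log L}$, the supremum has order $\sqrt{\log(1/\mu)}$ as the smoothing parameter $\mu$ tends to zero. No approximation of the projection with the same spectral-norm error has a smaller order. For unimodal densities, the supremum is finite if and only if a square Dini integral converges.

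**Keywords:** symmetric cone complementarity constraints; Chen–Mangasarian smoothing functions; Löwner operator; delta-convex mapping

**AMS Subject Classification:** 90C33; 26B25; 47A56

## 1 Introduction

Let $J$ be a Euclidean Jordan algebra of rank $r$ with the inner product $\langle u,v\rangle=\mathrm{Tr}(u\circ v)$, and let $K$ be its cone of squares. Yan and Fukushima [18] studied the mathematical program with symmetric cone complementarity constraints (MPSCCC)

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & x\in X,\quad H(x,y)\in K,\quad G(x,y)\in K,\quad \langle H(x,y),G(x,y)\rangle=0.\end{array}\tag{1.1}$$

Their method replaces the complementarity of $u=H(x,y)$ and $v=G(x,y)$ by

$$\omega_\mu(u,v):=v-\Phi_\mu(v-u)=0,\qquad \mu>0,$$

where $\Phi_\mu$ is the Löwner operator of $\phi_\mu(t)=\mu\phi(t/\mu)$. Here $\phi$ is a Chen–Mangasarian function [4]: it is convex and continuously differentiable, $0<\phi'<1$, $\phi(t)\to0$ as $t\to-\infty$, and $\phi(t)-t\to0$ as $t\to\infty$.

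When $K=R^n_+$, the convexity of $\phi$ implies that

$$\|\omega_\mu(u,v)\|+\sum_i\phi_\mu(v_i-u_i)$$

is convex. Thus a separable correction with slopes at most 1 makes the residual convex, whatever $n$, $\mu$ and $\phi$ may be. On other cones, a Löwner operator need not inherit convexity. We ask what remains: *for which $\phi$ is there a correction whose size per eigenvalue is bounded over all symmetric cones, and how large must it be?*

Let $I=(-1,1)$, and let $B_J$ be the set of elements of $J$ whose eigenvalues lie in $I$. We say that $g:B_J\to R$ *controls* $F:B_J\to J$ if $\|v-F(z)\|+g(z)$ is convex in $(v,z)\in J\times B_J$. For a continuous $\gamma:I\to R$ with Löwner operator $\Gamma$, define

$$D_J(F)=r^{-1/2}\inf\{\mathrm{Lip}(g): g\text{ controls }F\},\qquad D(\gamma)=\sup_J D_J(\Gamma).\tag{1.2}$$

We compare $D(\gamma)$ with a quantity that involves no cone. Let $E(\gamma)$ be the infimum of $\sup_I|\chi|$ over all nondecreasing $\chi:I\to R$ such that

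$$\gamma[t_1,t_2,t_3]^2\le\chi[t_1,t_2]\,\chi[t_2,t_3]\quad\text{for all distinct }t_1,t_2,t_3\in I.\tag{1.3}$$

Brackets denote divided differences, and the points may be in any order. Our main result is

$$\tfrac12E(\gamma)\le D(\gamma)\le 2E(\gamma).$$

The upper bound is realized by a trace function built from one scalar function, the same for every cone.

We then estimate $E$. If $\phi''$ is a density in $L\sqrt{\log L}$, then $D(\phi_\mu)$ has order $\sqrt{\log(1/\mu)}$ as $\mu\to0$. This covers the CHKS function $(t+\sqrt{t^2+4})/2$ and the function $\log(1+e^t)$. For unimodal $\phi''$ we obtain an explicit integral formula, up to absolute constants. It shows that some Chen–Mangasarian functions have $D(\phi_\mu)=\infty$ for every $\mu$.

Control functions were introduced by Veselý and Zajíček [17] in the theory of delta-convex mappings. Difference-of-convex (DC) decompositions have been studied for eigenvalue functions [2] and for matrix-valued constraints [6, 9]. The usual construction for a smooth mapping adds a quadratic. For bounded $\phi''$, this gives only $D(\phi_\mu)=O(1/\mu)$. The size of the correction has algorithmic meaning, since the deterministic complexity bound of Kong and Lewis [11, Proposition 6.3 and Theorem 6.6] grows linearly with its Lipschitz constant.

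Löwner operators are known to inherit differentiability and semismoothness [5, 15], and there is an extensive theory of dimension-free Lipschitz estimates [1, 7]. The closest relative of (1.3) is Kraus's criterion for matrix convexity [12], whose $2\times2$ minors give (1.3) with $\chi=\gamma'$. We know of no earlier characterization of the functions that have rank-independent control.

Section 2 prepares a second-order formula. Section 3 proves the comparison of $D$ and $E$. Section 4 estimates $E$ and applies the results to smoothing, and Section 5 contains closing remarks.

In what follows, $\|\cdot\|$ is the norm of the inner product, and Lipschitz constants refer to it unless stated otherwise. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute eigenvalues. We write $P_K$ for the projection onto $K$, $\mathbb S^n$ for the real symmetric matrices, and $|A|$ for Lebesgue measure. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only, and $\inf\emptyset=\infty$.

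## 2 Euclidean Jordan algebras and second derivatives of Löwner operators

We use the following facts from [10]. Each $z\in J$ has a spectral decomposition $z=\sum_i\lambda_ic_i$, and $\Gamma(z)=\sum_i\gamma(\lambda_i)c_i$. Relative to the frame $\{c_i\}$, each $p\in J$ has an orthogonal Peirce decomposition

$$p=\sum_ip_ic_i+\sum_{i<k}p_{ik},\qquad p_i=\langle c_i,p\rangle .$$

For a symmetric $r\times r$ matrix $A$, put

$$A\bullet p=\sum_iA_{ii}p_ic_i+\sum_{i<k}A_{ik}p_{ik}.$$

The quadratic representation $Q(d)$ is self-adjoint and maps $K$ into $K$. Moreover, $Q(\sum_i a_ic_i)p=(aa^T)\bullet p$.

**Lemma 2.1** *If $p\in K$, then $\|A\bullet p\|^2\le\sum_{i,k}A_{ik}^2p_ip_k$.*

**Proof:** For $i<k$ and real $s$, the two elements $Q(sc_i\pm c_k)p=s^2p_ic_i\pm sp_{ik}+p_kc_k$ lie in $K$. Their inner product $s^4p_i^2-s^2\|p_{ik}\|^2+p_k^2$ is therefore nonnegative for all $s$. Hence $\|p_{ik}\|^2\le2p_ip_k$, and the claim follows by orthogonality. □

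For matrices, the next formula is classical; see [3].

**Lemma 2.2** *Let $\gamma\in C^2(-a,a)$. Then $\Gamma$ is $C^2$ on $aB_J$. For $z=\sum_i\lambda_ic_i\in aB_J$ and $d\in J$, put*

$$A^j_{ik}=\gamma[\lambda_i,\lambda_j,\lambda_k],\qquad q_{ij}=\langle c_i,Q(d)c_j\rangle=q_{ji}\ge0 .$$

*Then*

$$\Gamma''(z)[d,d]=2\sum_jA^j\bullet Q(d)c_j,\qquad(\mathrm{Tr}\,\Gamma)''(z)[d,d]=\sum_{i,j}\gamma'[\lambda_i,\lambda_j]\,q_{ij}.\tag{2.1}$$

**Proof:** First let $\gamma(t)=(t+s)^{-1}$ with $s>a$, and put $w=z+se\in\mathrm{int}\,K$. We have

$$(w+td)^{-1}=Q(w^{-1/2})\big(e+tQ(w^{-1/2})d\big)^{-1}.$$

By the identity $Q(Q(b)d)=Q(b)Q(d)Q(b)$, the coefficient of $t^2$ is $Q(w^{-1})Q(d)w^{-1}$. Since $A^j_{ik}=[(\lambda_i+s)(\lambda_j+s)(\lambda_k+s)]^{-1}$, the first formula holds for this $\gamma$.

Expansion in powers of $1/s$ gives the formula for polynomials. For general $\gamma$, approximate by polynomials in the $C^2$ norm on compact subintervals. The Löwner operators and, by the formula, their second derivatives converge locally uniformly. This proves the first formula in general.

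The second formula follows by taking the trace and using $\gamma[s,s,t]+\gamma[s,t,t]=\gamma'[s,t]$. □

## 3 Control functions and the three-point condition

We first check that our definition agrees with that of [17]. The same definition is used on the smaller balls $aB_J$.

**Lemma 3.1** *The following statements are equivalent.*

*(a) $g$ controls $F$.*

*(b) For all $z,z'$ in the domain and $z_t=(1-t)z+tz'$ with $0\le t\le1$,*

$$\|(1-t)F(z)+tF(z')-F(z_t)\|\le(1-t)g(z)+tg(z')-g(z_t).\tag{3.1}$$

*(c) $g+\langle h,F\rangle$ is convex whenever $\|h\|\le1$.*

**Proof:** Applying (a) at $(F(z),z)$ and $(F(z'),z')$ gives (b). The Cauchy–Schwarz inequality gives (c) from (b). Under (c), the function

$$\|v-F(z)\|+g(z)=\max_{\|h\|\le1}\{g(z)+\langle h,F(z)-v\rangle\}$$

is convex. □

In particular, $g$ is convex and $F$ is continuous.

**Lemma 3.2** *Let $\chi$ be nondecreasing, satisfy (1.3), and have $|\chi|\le L$. Let $\Psi$ be the Löwner operator of $\psi(t)=\int_0^t\chi$. Then, for every $J$, the function $2\,\mathrm{Tr}\,\Psi$ controls $\Gamma$ and is $2L\sqrt r$-Lipschitz.*

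**Proof:** Convolve $\gamma$, $\chi$ and $\psi$ with the same smooth probability density supported near 0. By the Cauchy–Schwarz inequality, (1.3) is preserved on a slightly smaller interval. Both conclusions pass to pointwise limits, so we may assume that the functions are smooth. Then (1.3) also holds at coincident points.

Lemmas 2.1 and 2.2 give

$$\|\Gamma''(z)[d,d]\|\le2\sum_j\Big(\sum_{i,k}\chi[\lambda_i,\lambda_j]\,\chi[\lambda_j,\lambda_k]\,q_{ij}q_{kj}\Big)^{1/2}=2\sum_{i,j}\chi[\lambda_i,\lambda_j]\,q_{ij}.$$

The right-hand side equals $2(\mathrm{Tr}\,\Psi)''(z)[d,d]$, so Lemma 3.1(c) holds. The gradient of $\mathrm{Tr}\,\Psi$ is $\sum_i\chi(\lambda_i)c_i$, whose norm is at most $L\sqrt r$. □

For the converse, we must extract one scalar function from control functions that may be unrelated in different ranks. The first step improves the norm in which they are Lipschitz.

**Lemma 3.3** *Let $N=n+2\ell$ with $\ell\ge1$, and let $0<a<1$. Suppose that $F:B_{\mathbb S^N}\to\mathbb S^N$ has an $L\sqrt N$-Lipschitz control function, and that $\|F(z)-\Gamma(z)\|_\infty\le\varepsilon$ for all $z$, where $\varepsilon\ge0$. Then on $aB_{\mathbb S^n}$ there are a mapping $F_0$ with $\|F_0-\Gamma\|_\infty\le\varepsilon$ and an orthogonally invariant control function $g_0$ of $F_0$ such that*

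$$|g_0(z)-g_0(z')|\le L\sqrt{N/\ell}\;\|z-z'\|_1 .$$

**Proof:** Let $g$ be the given control function. Replace $g(z)$ and $F(z)$ by the averages of $g(OzO^T)$ and $O^TF(OzO^T)O$ over the orthogonal group. The hypotheses are preserved, and $g$ becomes invariant.

For $z\in aB_{\mathbb S^n}$, put $Z=\mathrm{diag}(aI_\ell,z,-aI_\ell)$. Let $g_0(z)=g(Z)$, and let $F_0(z)$ be the middle block of $F(Z)$. Only the Lipschitz estimate needs proof.

We argue as in [13]. Let $W\in\partial g(Z)$, so that $\|W\|\le L\sqrt N$. Invariance gives $\langle W,OZO^T\rangle\le\langle W,Z\rangle$ for all orthogonal $O$. Thus $\langle W,Z\rangle$ equals the inner product of the decreasingly ordered eigenvalue vectors. By Theobald's theorem [16], some orthonormal basis diagonalizes both matrices with both diagonals in decreasing order.

The three blocks of $Z$ have separated spectra. Hence $W$ is block diagonal, and each eigenvalue of its middle block $W_0$ has $\ell$ eigenvalues of $W$ above it and $\ell$ below it. It follows that $\ell\|W_0\|_\infty^2\le L^2N$. Since $W_0\in\partial g_0(z)$ and $z$ was arbitrary, the estimate follows. □

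The second step makes the control function additive in the eigenvalues. We use the fact that every commutative semigroup has an invariant mean [8]. This is a positive, translation-invariant linear functional on the bounded functions that maps the constant 1 to 1.

**Lemma 3.4** *Let $D(\gamma)<L$ and $0<a<1$. There is a convex $\sqrt2L$-Lipschitz function $\psi$ on $(-a,a)$ such that $\mathrm{Tr}\,\Psi$ controls $\Gamma$ on $aB_{\mathbb S^k}$ for every $k$.*

**Proof:** For each $n$, apply Lemma 3.3 with $\varepsilon=0$, a constant strictly between $D(\gamma)$ and $L$, and $\ell$ sufficiently large. We obtain an invariant control function $g_n$ of $\Gamma$ on $aB_{\mathbb S^n}$ that is $\sqrt2L$-Lipschitz for $\|\cdot\|_1$. Normalize it by $g_n(0)=0$.

Let $\mathcal M$ be the commutative semigroup of finite multisets of points of $(-a,a)$, with union written as $+$. For $m\in\mathcal M$, define

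$$\kappa(m)=\lim_n g_n\big(\mathrm{diag}(m,0,\dots,0)\big),$$

where the limit of this bounded sequence is taken along a fixed free ultrafilter. For fixed $m'$, the function

$$m\mapsto\kappa(m+m')-\kappa(m)$$

is bounded by $\sqrt2L$ times the size of $m'$. Let $\bar\kappa(m')$ be its invariant mean. The identity

$$\kappa(m+m'+m'')-\kappa(m)=[\kappa(m+m'+m'')-\kappa(m+m')]+[\kappa(m+m')-\kappa(m)]$$

and translation invariance give $\bar\kappa(m'+m'')=\bar\kappa(m'')+\bar\kappa(m')$.

Put $\psi(t)=\bar\kappa(\{t\})$. Then $\psi$ is $\sqrt2L$-Lipschitz, and $\mathrm{Tr}\,\Psi(z)=\bar\kappa(\lambda(z))$, where $\lambda(z)$ is the multiset of eigenvalues of $z$.

For each $m$ and all large $n$, the function $z\mapsto g_n(\mathrm{diag}(z,m,0,\dots,0))$ controls $\Gamma$ on $aB_{\mathbb S^k}$, because $\Gamma$ acts blockwise. The right-hand side of (3.1) is linear in $g$ and vanishes on constants. Hence (3.1) survives the limit in $n$, the subtraction of $\kappa(m)$, and the mean over $m$. So $\mathrm{Tr}\,\Psi$ controls $\Gamma$. The case $k=1$ shows that $\psi$ is convex. □

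**Theorem 3.1** *For every continuous $\gamma:I\to R$,*

$$\tfrac12E(\gamma)\le D(\gamma)\le2E(\gamma).$$

*In particular, $D(\gamma)<\infty$ if and only if (1.3) has a bounded nondecreasing solution $\chi$.*

**Proof:** The upper bound is Lemma 3.2. For the lower bound, let $D(\gamma)<L$ and take $\psi$ from Lemma 3.4.

Convolving $\gamma$ and $\psi$ with a smooth probability density on $[-\delta,\delta]$ amounts to averaging over translations $z\mapsto z-se$. The resulting smooth functions $\gamma_\delta,\psi_\delta$ therefore have the same control property on $(a-\delta)B_{\mathbb S^3}$. Take

$$z=\mathrm{diag}(t_1,t_2,t_3),\qquad d=\begin{pmatrix}0&\alpha&0\\ \alpha&0&\beta\\0&\beta&0\end{pmatrix}.$$

By (2.1), the $(1,3)$ and $(3,1)$ entries of $\Gamma_\delta''(z)[d,d]$ equal $2\gamma_\delta[t_1,t_2,t_3]\alpha\beta$. Lemma 3.1(c) now yields

$$2\sqrt2\,\big|\gamma_\delta[t_1,t_2,t_3]\,\alpha\beta\big|\le2\psi_\delta'[t_1,t_2]\,\alpha^2+2\psi_\delta'[t_2,t_3]\,\beta^2$$

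for all real $\alpha,\beta$. Hence

$$\gamma_\delta[t_1,t_2,t_3]^2\le2\,\psi_\delta'[t_1,t_2]\,\psi_\delta'[t_2,t_3].$$

The functions $\sqrt2\psi_\delta'$ are nondecreasing and bounded by $2L$. Let $a\to1$ and $\delta\to0$. By Helly's selection theorem, a subsequence converges pointwise on $I$ to a solution $\chi$ of (1.3) with $|\chi|\le2L$. Thus $E(\gamma)\le2L$. □

## 4 Smoothing functions and sharp estimates

Let $\gamma$ be convex and Lipschitz on $I$, so that $\rho=\gamma''$ is a finite positive measure. We write $E(\rho)$ for $E(\gamma)$.

Let $T$ be the convex hull of three distinct points. Let $h$ be the piecewise linear hat function that equals 1 at the middle point and vanishes outside the interior of $T$. Then

$$0\le\gamma[t_1,t_2,t_3]=\frac1{|T|}\int h\,d\rho\le\frac{\rho(T)}{|T|}.\tag{4.1}$$

Consequently $E$ is monotone and positively homogeneous in $\rho$. By the Cauchy–Schwarz inequality, it is also countably subadditive.

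Define

$$w(t)=\sup\{\rho(A):A\subset I\text{ Borel},\ |A|\le t\},\qquad S(\rho)=\Big(\int_0^2w(t)^2\,\frac{dt}t\Big)^{1/2}.$$

If $\rho$ has a density, we denote the density by $\rho$ as well, and its decreasing rearrangement by $\rho^*$. In this case $w(t)=\int_0^t\rho^*$ is concave, and we put

$$U(\rho)=\int_0^2\rho^*(t)\sqrt{l(t)}\,dt,\qquad l(t)=1+\log(2/t).$$

We use level sets of the maximal function, in the manner of Stein's work on $L\log L$ [14]. Let $M\rho(t)$ be the supremum of $\rho(T)/|T|$ over open intervals $T\subset R$ containing $t$. For $\beta>0$, put $\Omega_\beta=\{M\rho>\beta\}$. Every component $V=(a,b)$ of this open set satisfies

$$\beta|V|\le2\rho(V),\qquad\rho((a,t))\le\beta(t-a),\qquad\rho((t,b))\le\beta(b-t)\qquad(a\le t\le b).\tag{4.2}$$

Indeed, each compact subset of $V$ is covered, with overlap at most two, by subintervals of $V$ on which the average exceeds $\beta$. The other two inequalities hold because $a,b\notin\Omega_\beta$. Covering by open intervals also shows that $\rho(A)\le\beta|A|$ for every Borel set $A$ disjoint from $\Omega_\beta$.

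**Lemma 4.1** *Let $\chi$ be a bounded nondecreasing solution of (1.3), and let $\sigma=d\chi$ be its Stieltjes measure. For every open interval $V\subset I$ and almost every $s\in V$,*

$$\Big(\int_V\mathrm{dist}(t,\partial V)\,d\rho(t)\Big)^2\le|V|^3\,\sigma(V)\,\chi'(s).$$

**Proof:** Write $V=(a,b)$. Choose $s$ at which $\chi$ is differentiable and $\rho$ has no atom. In (1.3), take $a<t_1<t_2=s$, let $t_3\downarrow s$, and then let $t_1\downarrow a$. By (4.1),

$$\int_{(a,s)}(t-a)\,d\rho\le(s-a)^{3/2}\big(\sigma((a,s))\,\chi'(s)\big)^{1/2}.$$

The corresponding inequality holds on $(s,b)$. Add the two and apply the Cauchy–Schwarz inequality. □

**Theorem 4.1** *Let $\rho$ be a finite positive measure on $I$.*

*(a) If $\rho$ is supported in $[-\frac12,\frac12]$, then $E(\rho)\gtrsim S(\rho)$.*

*(b) If $\rho$ has a density, then $E(\rho)\le3U(\rho)$.*

*(c) If $\rho$ has a unimodal density, then $E(\rho)\le15S(\rho)$.*

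*(d) Every nonnegative, nonincreasing, integrable function on $(0,2)$ is the decreasing rearrangement of a density $\rho$ with $E(\rho)\gtrsim U(\rho)$.*

**Proof:** We may assume that $\rho\ne0$.

(a) Let $\chi,\sigma$ be as in Lemma 4.1, and put $m=\rho(I)$. Integrating that lemma over $V=I$ gives $m\le4\sigma(I)$.

If $\beta\ge4m$, then $\Omega_\beta\subset I$. Let $V$ be a component of $\Omega_\beta$. By (4.2), the points of $V$ at distance at least $|V|/8$ from $\partial V$ carry mass at least $\beta|V|/4$. Lemma 4.1 therefore gives

$$\chi'(s)\,\sigma(V)\ge2^{-10}\beta^2|V|\quad\text{for almost every }s\in V.$$

Also by (4.2), $|V\cap\Omega_{4\beta}|\le\rho(V)/(2\beta)\le|V|/2$. Integrating over $V\setminus\Omega_{4\beta}$, we get

$$\sigma(V\setminus\Omega_{4\beta})\,\sigma(V)\ge2^{-11}\beta^2|V|^2\ge2^{-11}\rho(V)^2.$$

Take square roots, sum over the components, and apply the Cauchy–Schwarz inequality. This yields

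$$2^{-11}\rho(\Omega_\beta)^2\le\sigma(\Omega_\beta\setminus\Omega_{4\beta})\,\sigma(\Omega_\beta)\le\sigma(\Omega_\beta)^2-\sigma(\Omega_{4\beta})^2.$$

For $\beta_n=4^{n+1}m$ the right-hand sides telescope, so $\sum_{n\ge0}\rho(\Omega_{\beta_n})^2\le2^{11}\sigma(I)^2$.

For $2\cdot16^{-n-1}<t\le2\cdot16^{-n}$, we have

$$w(t)\le\rho(\Omega_{\beta_n})+\beta_nt\le\rho(\Omega_{\beta_n})+8m4^{-n}.$$

Hence $S(\rho)^2\lesssim\sigma(I)^2+m^2\lesssim\sup|\chi|^2$.

(b) First let $\rho=1_A$ with $|A|=t>0$. Then $M\rho\le1$, and (4.2) gives

$$\int_IM\rho\le\int_0^1\min\{2,2t/\beta\}\,d\beta\le2t\,l(t).$$

Let $\chi$ be a primitive of $\alpha\rho+\alpha^{-1}M\rho$, where $\alpha=\sqrt{2l(t)}$.

The hull $T$ of $t_1,t_2,t_3$ is either one of the segments joining $t_2$ to $t_1$ and $t_3$, or their nonoverlapping union. On one of these segments, the average of $\rho$ is therefore at least $\rho(T)/|T|$. On the other, the average of $M\rho$ is at least $\rho(T)/|T|$. Thus (4.1) implies (1.3). After centering $\chi$, we obtain

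$$E(1_A)\le t\sqrt{2l(t)}\le\sqrt2\int_0^t\sqrt{l(s)}\,ds.$$

For a general density, $\rho\le\sum_{n\in Z}2^n1_{\{\rho>2^n\}}\le2\rho$, and likewise for $\rho^*$. Monotonicity and subadditivity give $E(\rho)\le2\sqrt2\,U(\rho)$.

(c) Assume that $S=S(\rho)<\infty$. Translate the interval so that the mode is 0. For $0<t\le2$, put

$$Y(t)=\Big(\int_0^tw(s)^2\,\frac{ds}s\Big)^{1/2},\qquad k(t)=\sup_{t\le s\le2}\frac{w(s)^2}{sY(s)}.$$

Since $w(t)/t$ is nonincreasing, so is $Y(t)/t$, and $w(2)\le\sqrt2S$. The function $w(s)^2/(s^2Y(s))=2Y'(s)/s$ is also nonincreasing. Integrating it over $[s/2,s]$ shows that

$$k(t)\le4\int_{t/2}^2Y'(s)\,\frac{ds}s,\qquad\text{and hence}\qquad\int_0^2k\le8S.$$

Let $\chi_1$ and $\chi_2$ be the odd extensions of $Y(t)$ and $\int_0^tk$.

Suppose first that the hull $T$ contains 0, and put $s=|T|$. One of the two segments contains 0, and the divided difference of $\chi_1$ on it is at least $Y(s)/s$. On the other segment, the divided difference of $\chi_2$ is at least $w(s)^2/(sY(s))$. Their product is at least $(w(s)/s)^2$, which dominates $\gamma[t_1,t_2,t_3]^2$ by (4.1).

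Suppose next that all three points are positive. For almost every $t>0$, we can write $\rho(t)=\nu((t,\infty))$, where $\nu$ is a positive measure on $(0,2]$ with $\int\delta\,d\nu(\delta)\le w(2)$. Then $\rho(t)\le\int8\delta^3(t+\delta)^{-3}d\nu(\delta)$, and so

$$\gamma[t_1,t_2,t_3]\le\int\frac{4\delta^3\,d\nu(\delta)}{(t_1+\delta)(t_2+\delta)(t_3+\delta)}.$$

For $t\ge0$, set

$$\chi_3(t)=\int\Big(4\delta-\frac{4\delta^3}{(t+\delta)^2}\Big)d\nu(\delta)\in[0,4w(2)].$$

Direct calculation gives

$$\chi_3[t_i,t_2]\ge\int\frac{4\delta^3\,d\nu(\delta)}{(t_i+\delta)^2(t_2+\delta)},\qquad i=1,3.$$

By the Cauchy–Schwarz inequality, $\chi_3$ satisfies (1.3) at these points. The reflected construction defines $\chi_3$ for $t<0$, with values in $[-4w(2),0]$, and handles three negative points.

Thus $\chi_1+\chi_2+\chi_3$ satisfies (1.3). Its absolute value is at most $(9+4\sqrt2)S\le15S$.

(d) Denote the given function by $\rho^*$. For $k\ge2$, put $\delta_k=2^{-2^k}$ and $a_k=\int_{\delta_{k+1}}^{\delta_k}\rho^*$. Choose disjoint open intervals $I_k\subset I$ of length $2^{-k}$. Translate the part of $\rho^*$ on $(\delta_{k+1},\delta_k)$ into the middle half of $I_k$. Place the part on $(\delta_2,2)$ in the remainder of $I$ by a measure-preserving map. This defines $\rho$.

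Condition (1.3) is preserved when $\gamma(t)$ and $\chi(t)$ are replaced by $\gamma(c+bt)/b$ and $\chi(c+bt)$ with $b>0$. This change also preserves masses. After $I_k$ is rescaled to $I$, the mass $a_k$ lies in a subset of $[-\frac12,\frac12]$ of measure at most $2^{k+1}\delta_k$. By (a) and monotonicity, every solution $\chi$ of (1.3) has oscillation

$$\gtrsim a_k\sqrt{2^k-k}\gtrsim a_k2^{k/2}$$

on $I_k$. These oscillations add, so $E(\rho)\gtrsim\sum_ka_k2^{k/2}$.

Finally, $l\lesssim2^k$ on $(\delta_{k+1},\delta_k)$, and $\int_0^2\rho^*\le32\sum_ka_k$. Hence $U(\rho)\lesssim\sum_ka_k2^{k/2}$. □

By (b) and (d), $U$ is, up to a constant, the best upper bound that depends only on the distribution of the density. The distribution alone does not decide finiteness. For example, suppose that

$$w(t)=\frac1{\sqrt{\log(1/t)}\,\log\log(1/t)}$$

near 0. Then $S<\infty$, whereas $U=w(2)+\int_0^2w(t)\,dt/(2t\sqrt{l(t)})=\infty$. The unimodal arrangement has finite $D$, and the arrangement in (d) does not.

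We now return to the smoothing method.

**Theorem 4.2** *Let $\phi$ be a Chen–Mangasarian function.*

*(a) If $\varepsilon=\phi(0)\mu\le1/8$, then $D(\phi_\mu)\gtrsim\sqrt{\log(1/\varepsilon)}$.*

*(b) If $\phi''$ has a density $p$ with $\int_Rp\sqrt{\log(2+p)}<\infty$, then for all sufficiently small $\mu$,*

$$D(\phi_\mu)\asymp\sqrt{\log(1/\mu)}.$$

*(c) If $\phi''$ has a unimodal density with mode $t_0$, and $|t_0|\mu\le1/4$, then*

$$D(\phi_\mu)\asymp\Big(\int_0^{1/\mu}w_\phi(t)^2\,\frac{dt}t\Big)^{1/2},\qquad w_\phi(t)=\sup_s\{\phi'(s+t)-\phi'(s)\}.\tag{4.3}$$

*Both sides may be infinite.*

**Proof:** By Theorem 3.1, it suffices to estimate $E(\phi_\mu)$.

(a) The limits of $\phi$ at $\pm\infty$ imply that $\phi''$ is a probability measure with mean zero and first absolute moment $2\phi(0)$. By Markov's inequality, $\phi_\mu''$ gives mass at least $1/2$ to $[-4\varepsilon,4\varepsilon]$. Its restriction to this interval has $S^2\ge\frac14\log\frac1{4\varepsilon}$. Apply Theorem 4.1(a) and monotonicity.

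(b) The rearrangement of $\phi_\mu''|_I$ is at most $\mu^{-1}p^*(t/\mu)$. For $\mu\le1$, it follows that

$$U(\phi_\mu''|_I)\le\sqrt{l(\mu)}+\int_0^1p^*(s)\sqrt{\log(1/s)}\,ds.$$

The last integral is finite, because at each $s$ either $p^*(s)\le s^{-1/2}$ or $\log(1/s)\le2\log p^*(s)$. Now use Theorem 4.1(b) and part (a).

(c) For a unimodal density, the largest mass among sets of a given measure is attained on a closed interval containing the mode. Thus $w(t)\le w_\phi(t/\mu)$ for the restriction of $\phi_\mu''$ to $I$. For its restriction to $[-\frac12,\frac12]$, equality holds when $t\le1/4$. Since $w_\phi(2t)\le2w_\phi(t)$, Theorem 4.1(a) and (c) give (4.3). □

For example, let $\phi''$ be a positive even probability density that decreases on $(0,\infty)$, has a finite first moment, and is proportional to $|t|^{-1}(\log(1/|t|))^{-3/2}$ near 0. It defines a Chen–Mangasarian function for which $w_\phi(t)$ has order $(\log(1/t))^{-1/2}$ near 0. By (4.3), $D(\phi_\mu)=\infty$ for every $\mu>0$.

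For the usual smoothing functions, we obtain a DC decomposition of the penalty function of the smoothed MPSCCC.

**Corollary 4.1** *Let $\phi$ satisfy the assumption of Theorem 4.2(b), let $b>0$, and let $\mu/b$ be sufficiently small. There is a convex function $\psi$ on $(-b,b)$, depending only on $\phi$, $\mu$ and $b$, with $\mathrm{Lip}(\psi)\lesssim\sqrt{\log(b/\mu)}$ and the following property. For every problem (1.1) with convex $f$ and affine $H,G$, and for every $\tau\ge0$, the function*

$$f+\tau\|\omega_\mu(H,G)\|+\tau\,\mathrm{Tr}\,\Psi(G-H)$$

*is convex on $\{(x,y):\|G(x,y)-H(x,y)\|_\infty<b\}$.*

**Proof:** We have $\phi_\mu(bt)=b\,\phi_{\mu/b}(t)$, and $E(\phi_{\mu/b})\lesssim\sqrt{\log(b/\mu)}$ by Theorems 3.1 and 4.2. Apply Lemma 3.2 to $\phi_{\mu/b}$, rescale, and compose with the affine mapping $(G,G-H)$. □

The smoothing error satisfies $\|\Phi_\mu-P_K\|_\infty\le\phi(0)\mu$. Our last theorem shows that, for a given error, the order in Theorem 4.2(b) cannot be improved by leaving the class of Löwner operators. It also shows that a rank of order $\log(1/\mu)$ already forces this order. The proof uses geometrically spaced eigenvalues, a familiar device in lower bounds for the matrix absolute value [7].

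**Theorem 4.3** *Let $0<\varepsilon\le4^{-6}$, $m=\lfloor\log_4(1/\varepsilon)\rfloor-5$, and $J=\mathbb S^r$ with $r\ge3(m+1)$. If $F:B_J\to J$ satisfies $\|F(z)-P_K(z)\|_\infty\le\varepsilon$ for all $z\in B_J$, then $D_J(F)\ge\sqrt m/40$.*

**Proof:** Suppose that $F$ has an $L\sqrt r$-Lipschitz control function. Apply Lemma 3.3 with $\gamma(t)=\max\{t,0\}$, $a=3/4$ and $\ell=\lfloor r/3\rfloor\ge r/4$. We obtain $F_0$ and $g_0$ on matrices of order at least $m+1$, and $g_0$ is $2L$-Lipschitz for $\|\cdot\|_1$.

Work in a principal block indexed by $0,\dots,m$, with all other entries zero. Put

$$b_0=0,\quad v_0=1/\sqrt2,\qquad b_j=4^{j-m}/8,\quad v_j=1/\sqrt{2m}\quad(1\le j\le m),$$

and $z(t)=-\mathrm{diag}(b)+tvv^T$. For $0\le t\le1/2$, the eigenvalues of $z(t)$ lie in $[-\frac18,\frac12]$.

For $s>0$, define

$$\theta_j=\frac s{s+b_j},\qquad y_j=v_j\theta_j,\qquad\tau=\sum_jv_j^2\theta_j\in[\tfrac12,1],\qquad t(s)=\frac s\tau.$$

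The function $t(s)=1/\sum_j v_j^2(s+b_j)^{-1}$ is increasing, and $z(t(s))y=sy$. Since $z(t)$ has at most one positive eigenvalue,

$$\frac{P_K(z(t(s)))}{t(s)}=\frac\tau{\|y\|^2}\,yy^T.\tag{4.4}$$

Here $1\le\tau/\|y\|^2\le5/4$, because $\|y\|^2\ge1/2$ and $0\le\tau-\|y\|^2=\sum_jv_j^2\theta_j(1-\theta_j)\le1/8$.

For $k=0,\dots,m$, let $s_k=4^{k-m-1}$ and $t_k=t(s_k)\in[s_k,2s_k]$. Let $Y_k$ be the matrix (4.4) at $s=s_k$. For $k\ge1$, the number $\theta_k$ equals $1/3$ at $s_{k-1}$ and $2/3$ at $s_k$. Hence

$$(Y_k-Y_{k-1})_{0k}\ge v_0v_k\Big(\frac23-\frac5{12}\Big)=\frac1{8\sqrt m}.$$

Put

$$\tilde Y_k=\frac{F_0(z(t_k))-F_0(z(0))}{t_k},\qquad \eta_k=\frac{g_0(z(t_k))-g_0(z(0))}{t_k}.$$

Then $|\eta_k|\le2L$. Since $P_K(z(0))=0$, each entry of $\tilde Y_k-Y_k$ is at most $2\varepsilon/s_k$ in absolute value. Applying (3.1) to the parameters $0<t_{k-1}<t_k$ gives $\eta_k-\eta_{k-1}\ge\|\tilde Y_k-\tilde Y_{k-1}\|$. Summing over $k$ and using $\varepsilon\le4^{-m-5}$, we obtain

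$$4L\ge\frac{\sqrt m}8-4\varepsilon\sum_{k=0}^m\frac1{s_k}\ge\frac{\sqrt m}8-\frac1{48}\ge\frac{\sqrt m}{10}.$$

This proves the theorem. □

## 5 Conclusion

The three-point condition (1.3) characterizes the Löwner operators whose normalized nonconvexity on a spectral ball is bounded over all symmetric cones. For these operators, one trace function is optimal within a factor 4 in the worst case over cones. For the standard Chen–Mangasarian functions, the correction has size of order $\sqrt{\log(1/\mu)}$ per eigenvalue, and no equally accurate approximation of the projection has a smaller order. We have not determined the best absolute constants, nor an explicit formula for $E(\rho)$ when the density is not unimodal.
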